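\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis of Randomized Exploration\\ in Non-Stationary Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dynamic regret theorem of Kim and Tewari for randomized algorithms built on discounted least squares. The proof has two ideas. The bias caused by a drifting parameter is bounded by applying $y(b-y)\le b^2/4$ to the normal equations, with no operator norm or trace estimate. The cost of randomization is bounded by comparing the played arm with one number, the largest lower confidence bound, with no classification of arms. We recover the guarantees of Discounted Randomized LinUCB (D-RandLinUCB) and Discounted Linear Thompson Sampling (D-LinTS), for known and unknown total variation $B_T$. The shorter argument also removes a factor $\sqrt d$ from the bias. After retuning, the regret of D-RandLinUCB is $\tO(d^{5/8}B_T^{1/4}T^{3/4})$, where earlier analyses give $d^{7/8}$ and $d^{3/4}$, and D-LinTS improves by the same factor.
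\end{abstract}

\section{INTRODUCTION}

In a stochastic linear bandit, each arm is a vector in $\mathbb R^d$ and its mean reward is its inner product with an unknown parameter. A learner may explore deterministically, by maximizing an upper confidence bound \cite{abbasi}, or at random. Linear Thompson Sampling perturbs the estimated parameter \cite{agrawal,abeille}, while Randomized LinUCB draws a random confidence level \cite{vaswani}.

A randomized algorithm is optimistic only with some probability, so its analysis must account for the other rounds. Agrawal and Goyal \cite{agrawal} divide the arms into sufficiently sampled and under-sampled ones, and route the regret through the least uncertain arm of the second kind. Kveton et al.\ \cite{kveton} and Vaswani et al.\ \cite{vaswani} turn this into a general theorem. A second approach, due to Abeille and Lazaric \cite{abeille} and developed in \cite{rlsvi,janz}, compares the sampled optimal value with a pessimistic one. Lee and Oh \cite{leeoh} shorten it by using Markov's inequality. Their theorem is stated for indices that are linear in the arm, with a parameter confined to an ellipsoid.

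When the parameter drifts with total variation $B_T$, old observations can be forgotten through a sliding window \cite{cheung} or through discounting \cite{russac}. The delicate step is to bound the resulting bias. The first analyses relied on an operator norm bound that turned out to be false, and its repair by Zhao and Zhang \cite{zhaozhang} costs a factor $\sqrt{dD/\lambda}$ for a window $D$ and regularizer $\lambda$. Kim and Tewari \cite{kim} combine the repaired bound with the division of arms. They obtain a general dynamic regret theorem, and from it the rate $\tO(d^{7/8}B_T^{1/4}T^{3/4})$ for D-RandLinUCB, with an extra $(\log K)^{3/8}$ for D-LinTS on $K$ arms.

The simplest earlier treatment of discounting that we know is that of Wang, Zhao and Zhou \cite{wang23,wang26}, which yields $d^{3/4}$. Werge et al.\ \cite{werge} carry it over to randomized exploration. It dispenses with the window, but it still expands the drift into increments and bounds the effect of each one by a trace estimate that costs $\sqrt d$. Recently, Hu et al.\ \cite{hu} treated drift as misspecification and obtained the optimal dependence $B_T^{1/3}T^{2/3}$ with different algorithms. Our subject is the theorem and the two algorithms of \cite{kim}.

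\subsection{CONTRIBUTION}

In Section \ref{sec:warm}, we bound the regret of a single round of any randomized index algorithm. The argument adapts the pessimistic value of \cite{abeille,rlsvi} and the Markov step of \cite{leeoh}. We define the pessimistic value arm by arm, so the index need not be linear and no parameter ellipsoid is required. It can therefore replace the division of arms in the full generality of \cite{kim}.

In Section \ref{sec:non}, we bound the bias by a scalar computation. This is our main simplification, and it is also the source of the improvement in Table \ref{tab}. Together with the standard determinant lemma, these two steps prove Theorem 7 of \cite{kim} in a sharper form, and its Corollaries 8 and 9 follow.

In Appendix \ref{app:proof}, we carry out the tuning and show that two slips in the printed statement of that theorem have to be corrected. Appendix \ref{app:bob} treats unknown $B_T$. The regret bound of EXP3, used only there, is the one bandit result that we quote without proof.

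\begin{table}[t]
\caption{Dynamic regret bounds, as multiples of $\tO(B_T^{1/4}T^{3/4})$}
\label{tab}
\begin{center}
\small
\begin{tabular}{lccc}
{\bf ANALYSIS} & {\bf FACTOR IN THE BIAS} & {\bf D-RandLinUCB} & {\bf D-LinTS}\\
\hline
\\[-.8em]
Kim and Tewari \cite{kim} & $\sqrt{d/\lambda}$ & $d^{7/8}$ & $d^{7/8}(\log K)^{3/8}$\\
Werge et al.\ \cite{werge}, using \cite{wang23} & $\sqrt{d/\lambda}$ & $d^{3/4}$ & $d^{3/4}(\log K)^{3/8}$\\
{\bf Corollary \ref{cor:known}(b)} & $\sqrt{1/\lambda}$ & $d^{5/8}$ & $d^{5/8}(\log K)^{3/8}$
\end{tabular}
\end{center}
\end{table}

\section{WARM-UP: ONE ROUND WITH A FIXED PARAMETER}\label{sec:warm}

\subsection{PRELIMINARIES}

Fix a bounded action set $\cX\subset\mathbb R^d$, a parameter $\theta$, an estimate $\hat\theta$, a width function $w:\cX\to[0,\infty)$ and a comparator $x^\star\in\cX$. The comparator need not be optimal for $\theta$. The learner draws a random index $\tilde f:\cX\to\mathbb R$ and plays a maximizer $X$ of $\tilde f$. For constants $c_1,c_2\ge1$, define the events
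\begin{align*}
E^{conc}&=\{\,|\tilde f(x)-\ip{x}{\hat\theta}|\le c_2w(x)\ \text{ for all }x\in\cX\,\},\\
E^{anti}&=\{\,\tilde f(x^\star)-\ip{x^\star}{\hat\theta}\ge c_1w(x^\star)\,\}.
\end{align*}

\subsection{RANDOMIZED EXPLORATION}

\begin{lemma}[One Round]\label{lem:one}
Suppose that $|\ip{x}{\hat\theta-\theta}|\le c_1w(x)$ for all $x\in\cX$, that $P(E^{conc})\ge1-p_2$, and that $P(E^{anti})\ge p_3>p_2$. Let $u=\min\{1,w(X)\}$. Then
\begin{equation}\label{eq:C}
\E\big[\min\{2,\ip{x^\star-X}{\theta}\}\,I\{E^{conc}\}\big]\le C\,\E[u],
\qquad\text{where } C=c_1+c_2+\frac{2c_2}{p_3-p_2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\sup_{x\in\cX}\{\ip{x}{\hat\theta}-c_2w(x)\}$, and let $g$ be $\ip{x^\star}{\theta}-L$ clipped to $[0,2]$. Neither number is random. On $E^{conc}$, since $X$ maximizes $\tilde f$,
\begin{equation}\label{eq:sandwich}
L\le\tilde f(X)\le L+2c_2w(X).
\end{equation}
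If $E^{anti}$ also occurs, then $\ip{x^\star}{\theta}\le\tilde f(x^\star)\le\tilde f(X)$, so the upper bound in \eqref{eq:sandwich} gives $g\le\min\{2,2c_2w(X)\}\le2c_2u$. This happens with probability at least $p_3-p_2$. By Markov's inequality,
\[
g\le\frac{2c_2}{p_3-p_2}\,\E[u].
\]
On $E^{conc}$, the lower bound in \eqref{eq:sandwich} gives $\ip{X}{\theta}\ge L-(c_1+c_2)w(X)$. As $c_1+c_2\ge2$, it follows that $\min\{2,\ip{x^\star-X}{\theta}\}\le g+(c_1+c_2)u$ on this event. The right side is nonnegative everywhere, so taking expectations proves the claim.
\end{proof}

\section{NON-STATIONARY STOCHASTIC LINEAR BANDIT}\label{sec:non}

\subsection{PRELIMINARIES}

In round $t\in[T]$ the learner sees a compact subset $\cX_t$ of the Euclidean unit ball, plays $X_t\in\cX_t$, and observes $Y_t=\ip{X_t}{\theta_t^\star}+\eta_t$. The parameters are deterministic, with $\|\theta_t^\star\|_2\le1$ and $B_T=\sum_{t<T}\|\theta_t^\star-\theta_{t+1}^\star\|_2$. The noise $\eta_t$ is 1-subGaussian given the past and $X_t$. We write $P_t$ for probability given the past and $\cX_t$, and $\|x\|_M=\sqrt{x^\top Mx}$. The notation $\tO$ hides logarithmic factors in $d$ and $T$.

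Let $x_t^\star$ maximize $\ip{x}{\theta_t^\star}$ over $\cX_t$. The dynamic regret is $R(T)=\sum_{t=1}^Tr_t$, where $r_t=\ip{x_t^\star-X_t}{\theta_t^\star}$. Let $\Delta\le2$ be a constant that bounds every $r_t$; the value $\Delta=2$ is always valid.

\subsection{WEIGHTED LEAST-SQUARES ESTIMATOR}

For $\lambda>0$ and $0<\gamma<1$, set
\[
W_t=\lambda I_d+\sum_{s<t}\gamma^{t-1-s}X_sX_s^\top,\qquad
\tilde W_t=\lambda I_d+\sum_{s<t}\gamma^{2(t-1-s)}X_sX_s^\top.
\]
The estimator and the surrogate parameter of \cite{russac,kim} are
\[
\hat\theta_t=W_t^{-1}\sum_{s<t}\gamma^{t-1-s}X_sY_s,\qquad
\bar\theta_t=W_t^{-1}\Big(\lambda\theta_t^\star+\sum_{s<t}\gamma^{t-1-s}X_sX_s^\top\theta_s^\star\Big).
\]
The width of an arm is $w_t(x)=\|x\|_{V_t^{-1}}$, where $V_t=W_t\tilde W_t^{-1}W_t$, and we put $u_t=\min\{1,w_t(X_t)\}$. The matrices in \cite{kim} are $\gamma^{-(t-1)}W_t$ and $\gamma^{-2(t-1)}\tilde W_t$. This rescaling does not change $\hat\theta_t$, $\bar\theta_t$ or $V_t$.

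\begin{lemma}[Bias]\label{lem:bias}
For every sequence of actions and every integer $D>0$,
\[
\sum_{t=1}^T\|\bar\theta_t-\theta_t^\star\|_2\le\frac{D^{3/2}B_T}{2\sqrt\lambda}+\frac2\lambda\,\frac{\gamma^D}{1-\gamma}\,T.
\]
\end{lemma}

\begin{proof}
Fix $t$ and put $v=\bar\theta_t-\theta_t^\star$, $y_s=\ip{X_s}{v}$ and $b_s=\ip{X_s}{\theta_s^\star-\theta_t^\star}$. By definition, $W_tv=\sum_{s<t}\gamma^{t-1-s}b_sX_s$. Taking the inner product with $v$ gives
\begin{equation}\label{eq:identity}
\lambda\|v\|_2^2=\sum_{s<t}\gamma^{t-1-s}\,y_s(b_s-y_s).
\end{equation}
Let $\delta_t=\sum_{m=\max\{1,t-D\}}^{t-1}\|\theta_m^\star-\theta_{m+1}^\star\|_2$. For $s\ge t-D$ we have $y_s(b_s-y_s)\le b_s^2/4\le\delta_t^2/4$. For $s<t-D$ we have $y_s(b_s-y_s)\le y_sb_s\le2\|v\|_2$. Hence
\[
\|v\|_2^2\le\frac{D\delta_t^2}{4\lambda}+\frac{2\gamma^D}{\lambda(1-\gamma)}\|v\|_2,
\qquad\text{and so}\qquad
\|v\|_2\le\frac{\sqrt D\,\delta_t}{2\sqrt\lambda}+\frac{2\gamma^D}{\lambda(1-\gamma)},
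\]
because $z^2\le p^2+qz$ with $p,q\ge0$ implies $z\le p+q$. Finally, $\sum_t\delta_t\le DB_T$.
\end{proof}

The next lemma is the usual determinant argument \cite{abbasi}, in the discounted form of \cite{russac}.

\begin{lemma}[Sum of Widths]\label{lem:pot}
Let $c_3=2d\log\frac1\gamma+\frac{2d}T\log\big(1+\frac1{d\lambda(1-\gamma)}\big)$. Then $\sum_{t=1}^Tu_t\le T\sqrt{c_3}$.
\end{lemma}

\begin{proof}
Since $\tilde W_t\preceq W_t$, we have $u_t^2\le X_t^\top W_t^{-1}X_t$. Since $W_{t+1}\succeq\gamma(W_t+X_tX_t^\top)$ and $u_t\le1$,
\[
\det W_{t+1}\ge\gamma^d(1+u_t^2)\det W_t\ge\gamma^de^{u_t^2/2}\det W_t.
\]
Now $\det W_1=\lambda^d$, and $\det W_{T+1}\le(\lambda+\frac1{d(1-\gamma)})^d$ by the AM--GM inequality for the eigenvalues. Multiplying over $t$ gives $\sum_tu_t^2\le c_3T$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{RANDOMIZED EXPLORATION}

We consider any algorithm that draws a random index $\tilde f_t$ in round $t$ and plays $X_t\in\arg\max_{x\in\cX_t}\tilde f_t(x)$. The two algorithms of \cite{kim} draw a fresh Gaussian perturbation in each round:
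\begin{align*}
\text{D-RandLinUCB}:\quad\tilde f_t(x)&=\ip{x}{\hat\theta_t}+Z_t\,w_t(x), & Z_t&\sim\cN(0,a^2),\\
\text{D-LinTS}:\quad\tilde f_t(x)&=\ip{x}{\hat\theta_t+W_t^{-1}\tilde W_t^{1/2}Z_t}, & Z_t&\sim\cN(0,a^2I_d).
\end{align*}
As in \cite{kim}, they are run with $\lambda\ge1$ and
\begin{equation}\label{eq:c1}
a^2=14c_1^2,\qquad c_1=\sqrt\lambda+\sqrt{2\log T+d\log\Big(1+\frac{1-\gamma^{2(T-1)}}{\lambda d(1-\gamma^2)}\Big)}.
\end{equation}

\subsection{ANALYSIS}

\subsubsection{Concentration and Anti-Concentration}

Let $E_t^{conc}$ and $E_t^{anti}$ be the events of Section \ref{sec:warm} for $(\cX_t,\hat\theta_t,w_t,x_t^\star,\tilde f_t)$, and let
\[
E_t^{wls}=\{\,|\ip{x}{\hat\theta_t-\bar\theta_t}|\le c_1w_t(x)\ \text{ for all }x\in\cX_t\,\}.
\]
The general theorem assumes that, for every $t\in[T]$,
\begin{equation}\label{eq:hyp}
P(E_t^{wls})\ge1-p_1,\qquad P_t(E_t^{conc})\ge1-p_2,\qquad P_t(E_t^{anti})\ge p_3>p_2.
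\end{equation}
These conditions follow from the hypotheses of \cite{kim}, which require $P(\bigcap_tE_t^{wls})\ge1-p_1$ and use a strict inequality in $E_t^{anti}$. The following standard computation checks them for the two algorithms. It is needed only for the corollaries.

\begin{lemma}[Gaussian Perturbations]\label{lem:gauss}
Let $T\ge4$ and choose $a,c_1$ by \eqref{eq:c1}. Then \eqref{eq:hyp} holds with $p_1=p_2=1/T$, $p_3=1/3$ and
\[
c_2=\begin{cases}
a\sqrt{2\log(2T)}&\text{for D-RandLinUCB,}\\
a\sqrt{2\log(2KT)}&\text{for D-LinTS with at most $K$ arms per round,}\\
a\sqrt{2d\log(2dT)}&\text{for D-LinTS with arbitrary action sets.}
\end{cases}
\]
\end{lemma}

\begin{proof}
For $p_1$ we use the method of mixtures \cite{abbasi} at a fixed time $t$, as in \cite{wang26}. Let $S=\sum_{s<t}\gamma^{t-1-s}\eta_sX_s$. For each $z\in\mathbb R^d$, successive conditioning gives $\E\exp(\ip{z}{S}-\frac12z^\top(\tilde W_t-\lambda I_d)z)\le1$. Averaging over $z\sim\cN(0,I_d/\lambda)$ yields
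\[
\E\Big[(\lambda^d/\det\tilde W_t)^{1/2}\exp\big(\tfrac12\|S\|^2_{\tilde W_t^{-1}}\big)\Big]\le1.
\]
By Markov's inequality and then AM--GM, with probability at least $1-1/T$,
\[
\|S\|^2_{\tilde W_t^{-1}}\le2\log T+\log(\det\tilde W_t/\lambda^d)\le(c_1-\sqrt\lambda)^2.
\]
Also $\hat\theta_t-\bar\theta_t=W_t^{-1}(S-\lambda\theta_t^\star)$ and $\|\lambda\theta_t^\star\|_{\tilde W_t^{-1}}\le\sqrt\lambda$. So $E_t^{wls}$ holds on this event, by Cauchy--Schwarz.

For both algorithms, $\tilde f_t(x)-\ip{x}{\hat\theta_t}$ has law $\cN(0,a^2w_t(x)^2)$ under $P_t$. For a standard normal $G$, we get $P_t(E_t^{anti})\ge P(G\ge1/\sqrt{14})\ge\frac12-\frac1{\sqrt{28\pi}}>\frac13$.

For $p_2$, use $P(|G|>z)\le2e^{-z^2/2}$ and a union bound. In the three cases it is applied to $Z_t$, to the perturbations of the $K$ arms, and to the $d$ coordinates of $Z_t$. The last case also uses $|\tilde f_t(x)-\ip{x}{\hat\theta_t}|\le w_t(x)\|Z_t\|_2$.
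\end{proof}

\subsubsection{Dynamic Regret}

\begin{theorem}[Dynamic Regret]\label{thm:main}
Let $\lambda>0$, $0<\gamma<1$ and $c_1,c_2\ge1$. Suppose that an algorithm plays a maximizer of $\tilde f_t$ in each round and satisfies \eqref{eq:hyp}. With $c_3$ as in Lemma \ref{lem:pot}, for every integer $D>0$,
\[
\E[R(T)]\le\Big(c_1+c_2+\frac{2c_2}{p_3-p_2}\Big)T\sqrt{c_3}+\Delta T(p_1+p_2)+\frac{D^{3/2}B_T}{\sqrt\lambda}+\frac4\lambda\,\frac{\gamma^D}{1-\gamma}\,T.
\]
\end{theorem}

\begin{proof}
Let $I_t$ be the indicator of $E_t^{wls}\cap E_t^{conc}$. Since $r_t\le\Delta\le2$ and $\|x_t^\star-X_t\|_2\le2$,
\[
r_t\le\min\{2,\ip{x_t^\star-X_t}{\bar\theta_t}\}\,I_t+\Delta(1-I_t)+2\|\bar\theta_t-\theta_t^\star\|_2.
\]
The event $E_t^{wls}$ is determined by the past and $\cX_t$. When it holds, Lemma \ref{lem:one} applies under $P_t$ with $\theta=\bar\theta_t$. Thus the first term has mean at most $C\,\E[u_t]$, with $C$ as in \eqref{eq:C}. The second has mean at most $\Delta(p_1+p_2)$. Sum over $t$ and apply Lemmas \ref{lem:pot} and \ref{lem:bias}.
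\end{proof}

For the rates, put $\kappa=1$ for D-RandLinUCB. For D-LinTS, put $\kappa=\log K$ if there are at most $K$ arms per round ($K\ge2$), or $\kappa=d$ for arbitrary action sets. We specify the discount factor through the memory $h=1/(1-\gamma)$.

\begin{corollary}[Known Variation]\label{cor:known}
Run D-RandLinUCB or D-LinTS with \eqref{eq:c1} and $h=q\sqrt{T/B_T}$, and suppose that $1<h\le T$. Then $\E[R(T)]=\tO(\rho\,B_T^{1/4}T^{3/4})$ in each of the following cases:
\begin{itemize}
\item[(a)] $\lambda\ge1$ is a constant, $q=(d\kappa)^{1/4}$ and $\rho=d^{7/8}\kappa^{3/8}$;
\item[(b)] $\lambda=d$, $q=d^{3/4}\kappa^{1/4}$ and $\rho=d^{5/8}\kappa^{3/8}$.
\end{itemize}
If $q\sqrt{T/B_T}\le1$, the bound holds for every algorithm. If $q\sqrt{T/B_T}>T$, it holds for $h=T$ after adding the stationary rate $\tO(d\sqrt{\kappa T})$.
\end{corollary}

\begin{corollary}[Unknown Variation]\label{cor:bob}
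Suppose that the action sets are fixed in advance. In both cases (a) and (b), either algorithm combined with the Bandits-over-Bandits mechanism of \cite{cheung} has $\E[R(T)]=\tO(\rho\,(1+B_T)^{1/4}T^{3/4})$, without knowledge of $B_T$.
\end{corollary}

Case (a) has the tuning and the asymptotic rates of Corollaries 8 and 9 of \cite{kim}. The proofs are in Appendices \ref{app:tuning} and \ref{app:bob}.

\medskip\noindent
{\bf Comparison with the original statement :}
Theorem 7 of \cite{kim} is printed with the bound
\begin{equation}\label{eq:printed}
(c_1+c_2)\Big(1+\frac2{p_3-p_2}\Big)\sqrt{c_3T}+T(p_1+p_2)+d+2\sqrt{\frac d\lambda}\,D^{3/2}B_T+\frac4\lambda\,\frac{\gamma^D}{1-\gamma}\,T.
\end{equation}
Two corrections are needed. First, $\sqrt{c_3T}$ should be $T\sqrt{c_3}$, which is what the proof in \cite{kim} yields and what its corollaries use. Second, a failed round may cost $\Delta=2$, so the term $T(p_1+p_2)$ needs the factor $\Delta$. Appendix \ref{app:examples} shows that the statement is false if either correction is omitted. Theorem \ref{thm:main} implies the corrected bound term by term, for all values of the parameters. Its leading constant is smaller, the additive $d$ is absent, and $2\sqrt d$ is replaced by $1$.

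\medskip\noindent
{\bf Comparison with earlier bias bounds :}
The proofs in \cite{kim,wang23,wang26} write $\theta_s^\star-\theta_t^\star$ as a sum of increments and exchange the two sums. They then control $W_t^{-1}$ applied to each partial Gram matrix by the triangle inequality, Cauchy--Schwarz and a trace estimate. The identity \eqref{eq:identity} replaces all of these steps, because the terms $-y_s^2$ absorb the drift one observation at a time. We kept the window $D$ only to match \eqref{eq:printed}. Applying $y(b-y)\le b^2/4$ to every term of \eqref{eq:identity}, and then Minkowski's inequality, gives
\[
2\sqrt\lambda\,\|\bar\theta_t-\theta_t^\star\|_2
\le\Big(\sum_{s<t}\gamma^{t-1-s}\|\theta_s^\star-\theta_t^\star\|_2^2\Big)^{1/2}
\le\sum_{m<t}\Big(\sum_{s\le m}\gamma^{t-1-s}\Big)^{1/2}\|\theta_m^\star-\theta_{m+1}^\star\|_2.
\]
This is the window-free drift term of \cite[Lemma 1]{wang26}, with $\sqrt d$ replaced by $1/2$. The principle behind it is the classical stability of ridge regression under perturbed responses. It has been used for misspecified models, most closely in the projection bound of Zanette et al.\ \cite[Lemma 8]{zanette}. Our contribution is to apply it to the surrogate parameter.

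\section{CONCLUSION}

The dynamic regret theorem of Kim and Tewari follows from the two-sided bound \eqref{eq:sandwich}, the identity \eqref{eq:identity} and the determinant lemma. The bias bound obtained in this way is free of the dimension, which lowers the exponent of $d$ to $5/8$ for both of their algorithms.

The exponent of $T$ is unchanged. Our argument does not decide whether these two algorithms can attain the lower bound $\Omega(d^{2/3}B_T^{1/3}T^{2/3})$ of \cite{cheung}.

\begin{thebibliography}{99}
\small
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{abeille} M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
\bibitem{agrawal} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
\bibitem{bubeck} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1), 2012.
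\bibitem{cheung} W.~C.~Cheung, D.~Simchi-Levi and R.~Zhu. Hedging the drift: Learning to optimize under non-stationarity. arXiv:1903.01461, 2019.
\bibitem{hu} Z.~Hu, Y.~Yao, J.~Zhang and Z.~Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
\bibitem{janz} D.~Janz, A.~E.~Litvak and C.~Szepesv\'ari. Ensemble sampling for linear bandits: small ensembles suffice. arXiv:2311.08376, 2023.
\bibitem{kim} B.~Kim and A.~Tewari. Randomized exploration for non-stationary stochastic linear bandits. UAI, 2020. Corrected version, arXiv:1912.05695.
\bibitem{kveton} B.~Kveton, C.~Szepesv\'ari, M.~Ghavamzadeh and C.~Boutilier. Perturbed-history exploration in stochastic linear bandits. arXiv:1903.09132, 2019.
\bibitem{leeoh} H.~Lee and M.~Oh. Improved regret of linear ensemble sampling. arXiv:2411.03932, 2024.
\bibitem{russac} Y.~Russac, C.~Vernade and O.~Capp\'e. Weighted linear bandits for non-stationary environments. NeurIPS, 2019. arXiv:1909.09146.
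\bibitem{vaswani} S.~Vaswani, A.~Mehrabian, A.~Durand and B.~Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. arXiv:1910.04928, 2019.
\bibitem{wang23} J.~Wang, P.~Zhao and Z.-H.~Zhou. Revisiting weighted strategy for non-stationary parametric bandits. AISTATS, 2023. arXiv:2303.02691.
\bibitem{wang26} J.~Wang, P.~Zhao and Z.-H.~Zhou. Revisiting weighted strategy for non-stationary parametric bandits and MDPs. arXiv:2601.01069, 2026.
\bibitem{werge} N.~Werge, Y.-S.~Wu, A.~Akg\"ul and M.~Kandemir. Weighted sequential Bayesian inference for non-stationary linear contextual bandits. UAI, 2026. arXiv:2307.03587.
\bibitem{rlsvi} A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta and A.~Lazaric. Frequentist regret bounds for randomized least-squares value iteration. arXiv:1911.00567, 2019.
\bibitem{zanette} A.~Zanette, A.~Lazaric, M.~Kochenderfer and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020. arXiv:2003.00153.
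\bibitem{zhaozhang} P.~Zhao and L.~Zhang. Non-stationary linear bandits revisited. arXiv preprint, 2021.
\end{thebibliography}

\appendix

\section{PROOF : TUNING AND EXAMPLES}\label{app:proof}

\subsection{PROOF OF COROLLARY \ref{cor:known}}\label{app:tuning}

Let $\lambda\ge1$ and $\alpha=\sqrt{\kappa d(d+\lambda)}$, so that $\alpha>1$. We claim that, for $1<h\le T$,
\begin{equation}\label{eq:rate}
\E[R(T)]=\tO\Big(\frac{\alpha T}{\sqrt h}+\frac{h^{3/2}B_T}{\sqrt\lambda}\Big).
\end{equation}
If $h<2$ or $T<4$, this follows from $R(T)\le2T$. Otherwise, apply Theorem \ref{thm:main} with the constants of Lemma \ref{lem:gauss} and $D=\lceil2h\log T\rceil$. Since $p_3-p_2\ge1/12$, we have $C=\tO(\sqrt{\kappa(d+\lambda)})$. Since $\log(1/\gamma)\le2/h$ and $h\le T$, we have $c_3=\tO(d/h)$. Since $\gamma^D\le T^{-2}$ and $p_1=p_2=1/T$, the second and fourth terms of the theorem are each at most $4$. This proves \eqref{eq:rate}.

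In both cases of the corollary, $\alpha=\mathcal O(d\sqrt\kappa)$. At $h=q\sqrt{T/B_T}$, the bound \eqref{eq:rate} becomes
\[
\tO\Big(\big(d\sqrt{\kappa/q}+q^{3/2}/\sqrt\lambda\big)\,B_T^{1/4}T^{3/4}\Big),
\]
and in both cases $d\sqrt{\kappa/q}=\rho$ and $q^{3/2}/\sqrt\lambda\le\rho$.

If $q\sqrt{T/B_T}\le1$, then $\rho B_T^{1/4}T^{3/4}\ge d\sqrt\kappa\,T$, and $R(T)\le2T$ suffices. If $q\sqrt{T/B_T}>T$, lowering $h$ to $T$ does not increase the second term of \eqref{eq:rate} and makes the first equal to $\alpha\sqrt T$. \qed

\subsection{BOTH CORRECTIONS ARE NECESSARY}\label{app:examples}

Take $d=\lambda=1$, $\cX_t=\{-1,1\}$, $\theta_t^\star=1$ and $\eta_t=0$. Then $\bar\theta_t=1$ and $\hat\theta_t=1-1/W_t$, and both arms have the same width $w_t\ge1/W_t$. Thus all the events $E_t^{wls}$ hold surely with $c_1=1$, and $p_1=0$. Since $B_T=0$, the last two terms of \eqref{eq:printed} vanish as $D\to\infty$.

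First let $\gamma=1/2$ and $\tilde f_t(x)=x(\hat\theta_t+3\xi_tw_t)$, with independent uniform signs $\xi_t$. The hypotheses of \cite{kim} hold with $c_2=3$, $p_2=0$ and $p_3=1/2$. Since $W_t<3$, we have $3w_t>1>\hat\theta_t\ge0$. Hence $X_t=\xi_t$ and $\E[R(T)]=T$. But \eqref{eq:printed} is $\mathcal O(\sqrt T)$, with or without the factor $\Delta$.

Next let $\gamma=1-1/T$. Independently in each round, let $\tilde f_t(x)=x(\hat\theta_t+2w_t)$ with probability $3/4$ and $\tilde f_t(x)=-x$ otherwise. The hypotheses hold with $c_2=2$, $p_2=1/4$ and $p_3=3/4$, and $\E[R(T)]=T/2$. Even with $T\sqrt{c_3}$ in place of $\sqrt{c_3T}$, the bound \eqref{eq:printed} is only $T/4+\mathcal O(\sqrt{T\log T})$.

\section{ADAPTING TO UNKNOWN VARIATION}\label{app:bob}

We prove Corollary \ref{cor:bob} by the Bandits-over-Bandits argument of \cite{cheung}. We use the following guarantee for EXP3 \cite[Theorem 3.1]{bubeck}. Suppose that there are $M\ge2$ options and $N$ rounds, with rewards in $[0,1]$ that may depend on earlier rounds. With learning rate $\sqrt{2\log M/(NM)}$, the expected total reward of any fixed option exceeds that of EXP3 by at most $\sqrt{2NM\log M}$.

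Put $H=\lceil q\sqrt T\rceil$ and $h_0=H/\sqrt{1+B_T}$. Note that $q\ge0.9$ and $\sqrt q=\mathcal O(\rho)$. If $H<4$, $H>T$ or $h_0<2$, then $\rho(1+B_T)^{1/4}T^{3/4}=\Omega(T)$ and there is nothing to prove. So assume that $4\le H\le T$ and $h_0\ge2$.

Divide the horizon into $N=\lceil T/H\rceil$ blocks of length $H$, the last possibly shorter. Before each block, EXP3 selects a memory $h$ from $J=\{2^j:j\in\mathbb N,\ 2\le2^j\le H\}$. A fresh copy of the algorithm, with this memory and horizon $H$, plays the block. The total observed reward is clipped to $[-2H,2H]$, rescaled to $[0,1]$ and returned to EXP3. This procedure does not use $B_T$.

Given the past at the start of block $i$, let $G_i(h)$ be the total reward that the copy with memory $h$ would observe. The mean rewards contribute at most $H$ to it in absolute value, and the total noise $\zeta$ has $\E[\zeta]=0$ and $\E[\zeta^2]\le H$. Clipping therefore changes the expectation of $G_i(h)$ by at most
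\[
\E\big[\max\{0,|\zeta|-H\}\big]\le\frac{\E[\zeta^2]}{4H}\le\frac14.
\]
Choose $h\in J$ with $h_0/2<h\le h_0$, and apply \eqref{eq:rate} with horizon $H$ to this memory in each block. A short last block can be extended by repeating its final parameter and action set, which adds no variation and cannot reduce regret. The variations within the blocks sum to at most $B_T$, and the benchmark $\sum_t\ip{x_t^\star}{\theta_t^\star}$ does not depend on the learner. Hence
\[
\E[R(T)]\le\tO\Big(\frac{\alpha NH}{\sqrt h}+\frac{h^{3/2}B_T}{\sqrt\lambda}\Big)+4H\sqrt{2N|J|\log|J|}+\frac N2.
\]
Here $NH\le2T$, and $h$ is within a constant factor of $q\sqrt{T/(1+B_T)}$. By the computation in Appendix \ref{app:tuning}, the first term is $\tO(\rho(1+B_T)^{1/4}T^{3/4})$. The other two are $\tO(\sqrt q\,T^{3/4})=\tO(\rho\,T^{3/4})$. \qed

\end{document}
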